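# Logarithmic Regret for Marginally Stable Linear Systems with Adversarial Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of an unknown, marginally stable linear dynamical system driven by bounded *adversarial* disturbances. The state can grow like $T^r$, where $r$ is the size of the largest Jordan block. The best regret bound we know of for general systems is the $\tilde O(T^{(2r+1)/(2r+2)})$ of Ghai et al. (2020), whose optimality was left open. We show that the minimax regret in dimension $d>r$ grows as $\Theta(dr\log T)$. Our algorithm needs no knowledge of the dynamics and has the amortized cost of recursive least squares. The approach extends to partially observed systems and to systems that drift.

These results come from a sharper statement about regression on the states of such a system. Suppose the labels lie within $\sigma$ of a linear function of the state. We prove matching upper and lower bounds showing that, on *every* trajectory, the minimax regret is $\sigma^2\log\det(I+\sum_t x_tx_t^\top)$ up to an additive $O(\log\log T)$.

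## 1 Introduction

Predicting a linear dynamical system is a basic task in filtering, control and forecasting. In round $t$ a learner sees the state $z_t\in\mathbb R^d$ and an input $u_t$, and predicts the next state

$$z_{t+1}=Az_t+Bu_t+\xi_t. \tag{1}$$

The matrices $A,B$ are unknown. An adversary chooses the disturbances subject to $\|\xi_t\|\le\sigma$. The learner is compared with a predictor that knows the system:

$$\mathrm{Reg}_T:=\sum_{t=1}^T\Big(\|\hat z_{t+1}-z_{t+1}\|^2-\|Az_t+Bu_t-z_{t+1}\|^2\Big). \tag{2}$$

If $A$ is strictly stable, the state stays bounded and standard online regression gives logarithmic regret. Integrators, undamped oscillators and models of trend or seasonality are not strictly stable. They belong to the following class.

**Definition 1.** Let $\kappa\ge1$ and let $r\ge1$ be an integer. A matrix $A\in\mathbb R^{d\times d}$ is *$(\kappa,r)$-marginally stable* if $\|A^k\|\le\kappa(k+1)^{r-1}$ for all $k\ge0$. We write

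$$\mu(A):=d+\sum_i b_i(b_i+1)\le d(r+2),$$

where the $b_i$ are the sizes of the complex Jordan blocks of $A$ whose eigenvalues have modulus one.

The class contains every matrix with spectral radius at most one, Jordan blocks of size at most $r$, and a Jordan basis of condition number at most $\kappa$. The state can now be of order $T^r$, so the usual regression bounds are vacuous.

Ghai et al. (2020) showed that suitably regularized online least squares still has regret $\tilde O(T^{(2r+1)/(2r+2)})$. They obtained polylogarithmic regret when the disturbances are stochastic. Their work leaves open whether a polynomial rate is necessary against an adversary, even for diagonalizable $A$, where their bound is $T^{3/4}$.

We show that it is not. Without inputs, and up to $O(\log\log T)$ terms, the minimax regret for $d>r$ and $\kappa\ge2$ lies between

$$\tfrac12\sigma^2d(r+1)\log T\qquad\text{and}\qquad\sigma^2d(2r+1)\log T.$$

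Our analysis is related to the work of Baby, Hasson and Wang (2021) on dynamic regret and online kernel ridge regression. That paper does not consider dynamical systems, but three of its ideas have counterparts here.

First, it restricts linear predictors through their *predictions* on the observed features, following Luo et al. (2016). We maintain a predictor whose recent residuals are bounded and use it as a hint for ridge regression.

Second, it freezes a moving comparator on short bins and pays only for the movement inside a bin. We use this partition for drifting systems (Section 5.2). In a loosely similar way, on a window of $\mathrm{poly}(d)$ rounds, our trajectory is within bounded distance of an undisturbed one. This makes the hint accurate in the next round, however large the state has become.

Third, it shows that a log-determinant governs the penalized regret from below as well as from above. We prove a version of this statement for unbounded labels, with the exact constant.

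Our contributions are as follows.

- For regression on a marginally stable trajectory, we give an efficient algorithm with penalized regret $\sigma^2\log\det(I+\sum_tx_tx_t^\top)+O(\log\log T)$ (Theorem 8). This yields logarithmic regret for (1) (Theorem 13).
- For partially observed systems, we obtain $O(\log^2T)$ regret against all exponentially decaying filters, without a model (Theorem 16). For drifting systems, we obtain a regret bound in terms of path variation (Theorem 17).
- We prove that Theorem 8 is optimal on every trajectory, including its leading constant (Theorem 18). The rates in Theorems 13 and 16 are optimal too (Corollary 21).

Section 2 reviews earlier work and Section 3 collects the known results we use. The main upper bounds are in Section 4, their extensions in Section 5, and the lower bounds in Section 6.

## 2 Related Work

The forecaster of Vovk (2001) and Azoury and Warmuth (2001) has regret proportional to a log-determinant times the squared range of the labels. Vovk (2001) proved a matching lower bound for bounded labels. Baby, Hasson and Wang (2021) gave a log-determinant lower bound for kernels, using labels of size $\sqrt{\log T}$. Jacobsen and Cutkosky (2024) use a version of the forecaster in which the error of an arbitrary hint replaces the label range.

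Under stochastic noise, the accumulated prediction error of least squares for unit-root autoregressions is classical (Wei, 1987). Polylogarithmic regret against the Kalman filter was obtained by Ghai et al. (2020), Rashidinejad et al. (2020), and Tsiamis and Pappas (2023). Spectral filtering (Hazan et al., 2017, 2018) and sequence preconditioning (Marsden and Hazan, 2025) handle long memory, with guarantees that depend on the location of the eigenvalues and on the size of the outputs or of the total noise.

The closest recent work is that of Pai and Zheng (2026), who use least squares with hints under nonstochastic disturbances. Their logarithmic guarantees use hints built from a known model, or fixed hints for special spectra such as those of symmetric systems. Our hints are learned, and they work for every spectrum in the closed unit disc. To the best of our knowledge, logarithmic regret was not previously known in this generality.

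Several of our tools have precedents.

- Ghai et al. (2020) showed that the current state is a small linear combination of earlier ones. Related recurrences appear in Simchowitz et al. (2019).
- Small polynomials with prescribed zeros go back to Halász (see Borwein et al., 1999) and were used by Chen et al. (2016).
- The hint update in Section 4 is a bounding-ellipsoid update in the style of Fogel and Huang (1982).
- The commutation of two filters in Lemma 15 is familiar from adaptive signal recovery (Harchaoui et al., 2015).

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Signals are zero at times $t\le0$, and $(q*x)_t:=\sum_iq_ix_{t-i}$. We assume $T\ge16$.

The notation $O(\cdot)$ hides factors that are polynomial in $(2d)^r$, in the other stated parameters and in their reciprocals. It never hides a dependence on $T$. The notation $O_A(\cdot)$ may also depend on $A$ and refers to large $T$.

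> **Figure 1: Online regression.** For $t=1,\dots,T$:
> 1. The learner sees $x_t\in\mathbb R^d$ and outputs $\hat y_t\in\mathbb R^p$.
> 2. It sees $y_t\in\mathbb R^p$ and pays $\|\hat y_t-y_t\|^2$.

**Definition 2.** The *penalized regret* and the *log-determinant* of a run are

$$\mathrm{PReg}_T:=\sum_{t=1}^T\|\hat y_t-y_t\|^2-\min_{\Theta}\Big(\sum_{t=1}^T\|\Theta x_t-y_t\|^2+\|\Theta\|_F^2\Big),\qquad\Gamma_T:=\log\det\Big(I+\sum_{t=1}^Tx_tx_t^\top\Big).$$

The regret against any fixed $\Theta$ is therefore at most $\mathrm{PReg}_T+\|\Theta\|_F^2$.

For $a>0$, define the Gram matrix, the ridge estimate and the leverage by

$$V_t=aI+\sum_{s\le t}x_sx_s^\top,\qquad\Theta_t=\Big(\sum_{s\le t}y_sx_s^\top\Big)V_t^{-1},\qquad\ell_t=x_t^\top V_t^{-1}x_t.$$

We take $a=1$ unless stated otherwise. The following identities are standard. The last is that of Zhdanov and Kalnishkan (2013), applied to each output coordinate.

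**Proposition 3.** For all sequences $x_t,y_t$,

$$\Theta_t=\Theta_{t-1}+(y_t-\Theta_{t-1}x_t)x_t^\top V_t^{-1},\qquad 1-\ell_t=\frac1{1+x_t^\top V_{t-1}^{-1}x_t}=\frac{\det V_{t-1}}{\det V_t},$$

and

$$\min_\Theta\Big(\sum_{t=1}^T\|\Theta x_t-y_t\|^2+a\|\Theta\|_F^2\Big)=\sum_{t=1}^T(1-\ell_t)\|\Theta_{t-1}x_t-y_t\|^2,$$

with the minimum attained at $\Theta_T$. In particular, $\sum_t\ell_t\le\log\det(V_T/a)$.

Given a hint $h_t$ that is available before $y_t$, the *hinted ridge forecaster* predicts

$$\hat y_t=(1-\ell_t)\,\Theta_{t-1}x_t+\ell_t\,h_t. \tag{3}$$

By convexity, its loss is at most $(1-\ell_t)\|\Theta_{t-1}x_t-y_t\|^2+\ell_t\|h_t-y_t\|^2$. Summing and using Proposition 3 gives the following known bound (cf. Jacobsen and Cutkosky, 2024).

**Proposition 4.** The forecaster (3) satisfies $\mathrm{PReg}_T\le\sum_{t=1}^T\ell_t\|h_t-y_t\|^2$.

Section 5.2 also uses Follow-the-Leading-History (FLH). This method starts a new base learner in each round and plays a weighted average of the base predictions.

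**Proposition 5** (Hazan and Seshadhri, 2007). Suppose each loss is $\alpha$-exp-concave on the convex hull of that round's base predictions. Run FLH with learning rate $\alpha$. On every interval $[i,j]\subseteq[1,T]$, its loss exceeds that of the learner started at time $i$ by at most $c_0\alpha^{-1}\log T$, where $c_0$ is an absolute constant.

## 4 Logarithmic regret for marginally stable systems

We work with the protocol of Figure 1 under two assumptions. State prediction will be a special case.

**Assumption 6.** There is a $(\kappa,r)$-marginally stable $A$ such that $\|x_t-Ax_{t-1}\|\le\beta$ for all $t$.

**Assumption 7.** There is a matrix $\Theta_*$ with $\|\Theta_*\|_F\le R$ such that $\|y_t-\Theta_*x_t\|\le\sigma$ for all $t$.

Assumption 6 gives $\|x_t\|\le X:=\beta\kappa T^r$. Hence

$$\Gamma_T\le d\log(1+TX^2)\le d(2r+1)\log T+d\log(1+\beta^2\kappa^2). \tag{4}$$

For each integer $N\ge1$, put

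$$n_N:=32d^3N^2,\qquad E_N:=2\beta\kappa\,n_N^{\,r+1/2},$$

and let $n:=n_1$.

### 4.1 Regression on a trajectory

The algorithm keeps a hint matrix $H$ and corrects it whenever it fits a recent example badly.

> **Figure 2: Ridge regression with learned hints.** The inputs are $\sigma>0$ and $\epsilon\in(0,1]$. Set $\tau=\sigma\sqrt{1+\epsilon}$, $H=0$ and $U=I$. In round $t$:
> 1. Predict by (3) with $h_t=Hx_t$, and observe $y_t$.
> 2. While some $s$ with $t-n<s\le t$ has $\|y_s-Hx_s\|>\tau$, perform in order:
>
> $$\omega\leftarrow\frac{\epsilon}{x_s^\top U^{-1}x_s},\qquad U\leftarrow U+\omega x_sx_s^\top,\qquad H\leftarrow H+\omega(y_s-Hx_s)x_s^\top U^{-1}.$$

**Theorem 8.** Let Assumptions 6 and 7 hold, and define

$$W:=RE_1+4\sigma\sqrt n,\qquad N:=\Big\lceil\frac{3d}\epsilon\log\Big(2+\frac{18R^2X^2}{\sigma^2\epsilon^2}\Big)\Big\rceil.$$

The algorithm of Figure 2 satisfies

$$\mathrm{PReg}_T\le(1+\epsilon)\sigma^2\Gamma_T+W^2\big(2+4d\log(1+NE_N^2)\big). \tag{5}$$

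In particular, for $\epsilon=1/\log T$,

$$\mathrm{PReg}_T\le\sigma^2\Gamma_T+O(\log\log T)\le\sigma^2\mu(A)\log T+O_A(\log\log T).$$

The proof rests on four lemmas, which are proved in the appendix. Lemma 9 gives an approximate recurrence with small coefficients. Lemma 10 shows that the hint is always accurate to within $W$, and accurate to within $\tau$ outside a small set of rounds. Lemma 11 shows that *any* small set of rounds has little total leverage, wherever it lies in time. Lemma 12 computes the largest possible log-determinant.

**Lemma 9.** Let $A$ be $(\kappa,r)$-marginally stable and let $N\ge1$ be an integer. There are real numbers $q_0=1,q_1,\dots,q_{n_N}$ with the following properties.

(a) $|\sum_iq_i\zeta^i|^2\le1+1/N$ whenever $|\zeta|=1$. Consequently $\sum_{i\ge1}q_i^2\le1/N$.

(b) If $\|x_s-Ax_{s-1}\|\le\beta$ for $t-n_N<s\le t$, then $\|(q*x)_t\|\le E_N$.

**Lemma 10.** In the setting of Theorem 8, Step 2 makes at most $N$ corrections over the whole run, and $\|h_t-y_t\|\le W$ in every round.

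**Lemma 11.** Let Assumption 6 hold and let $N\ge1$ be an integer.

(a) For every $a>0$ and every $t$, we have $x_t^\top V_{t-1}^{-1}x_t\le2/N+2E_N^2/a$.

(b) For $a=1$ and every set $\mathcal M$ of at most $N$ rounds, $\sum_{t\in\mathcal M}\ell_t\le2+4d\log(1+NE_N^2)$.

**Lemma 12.** Under Assumption 6, $\Gamma_T\le\mu(A)\log T+O_A(1)$. Conversely, for every marginally stable $A$ and every $\beta>0$, some trajectory satisfying Assumption 6 has

$$\log\det\Big(\sum_{t\le T}x_tx_t^\top\Big)\ge\mu(A)\log T-O_A(1).$$

**Proof of Theorem 8.** Let $\mathcal M=\{t:\|h_t-y_t\|>\tau\}$. Each round in $\mathcal M$ triggers a correction, so $|\mathcal M|\le N$ by Lemma 10. Proposition 4 and Lemma 10 give

$$\mathrm{PReg}_T\le\tau^2\sum_{t=1}^T\ell_t+W^2\sum_{t\in\mathcal M}\ell_t.$$

The first sum is at most $\Gamma_T$ by Proposition 3. The second is bounded by Lemma 11(b). This proves (5).

Now let $\epsilon=1/\log T$. By (4), $\epsilon\sigma^2\Gamma_T=O(1)$. We also have $W=O(1)$ and $N=O(\log^2T)$, so $\log(1+NE_N^2)=O(\log\log T)$. The last inequality of the theorem follows from Lemma 12. ∎

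### 4.2 State prediction

**Theorem 13.** Consider (1) with a $(\kappa,r)$-marginally stable $A$, inputs in $\mathbb R^{d_u}$, and $\|z_1\|,\|u_t\|,\|B\|\le D$. Run Figure 2 with $\epsilon=1/\log T$ on $x_t=(z_t,u_t)$ and $y_t=z_{t+1}$. Then

$$\mathrm{Reg}_T\le\sigma^2(d+d_u)(2r+1)\log T+O(\log\log T),$$

where $d+d_u$ takes the place of $d$ in the hidden constant. Moreover,

$$\mathrm{Reg}_T\le\sigma^2(\mu(A)+d_u)\log T+O_A(\log\log T).$$

**Proof.** Assumption 6 holds with the matrix $\mathrm{diag}(A,0)$ and $\beta=D^2+2D+\sigma$. This matrix is $(\kappa,r)$-marginally stable, and its value of $\mu$ is $\mu(A)+d_u$. Assumption 7 holds with $\Theta_*=[A\;B]$ and $R=\sqrt d\,(\kappa2^{r-1}+D)$. Since $\mathrm{Reg}_T\le\mathrm{PReg}_T+R^2$, both claims follow from Theorem 8 and (4). ∎

The same bounds hold against any pair $(A',B')$ chosen in hindsight, after adding $\|[A'\;B']\|_F^2$.

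**Remark 14.** The algorithm does not use $\kappa$, $r$, $\beta$ or $R$. In a round without a correction, only the newest example needs checking, so the round takes $O(d^2+dp)$ arithmetic operations. The window is rescanned once per correction, which happens $O(\log^2T)$ times in total. The number of stored values does not depend on $T$.

## 5 Extensions

Both extensions use a second hint. It gives a worse leading constant, but it uses only the recent past and does not need $\sigma$. To predict $o_{t+1}$ for a vector-valued signal $o$, solve a small convex program:

$$c\in\operatorname*{argmin}_{c\in\mathbb R^n,\ \|c\|\le1}\ \max_{t-n<s\le t}\Big\|o_s-\sum_{i=1}^nc_io_{s-i}\Big\|,\qquad h_t=\sum_{i=1}^nc_io_{t+1-i}. \tag{6}$$

**Lemma 15.** Suppose $q_0=1$, $\sum_{i=1}^nq_i^2\le1$, and $\|(q*o)_s\|\le E$ for $t-n<s\le t+1$. Then the hint (6) satisfies $\|h_t-o_{t+1}\|\le3\sqrt n\,E$.

Taking $o_t=z_t$ and combining Lemmas 9 and 15 with Proposition 4 and (4) gives $O(\log T)$ regret for (1) with no tuning parameter at all.

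### 5.1 Partially observed systems

Let a hidden state of dimension at most $d$ evolve as

$$x_t=Ax_{t-1}+Bu_{t-1}+\xi_{t-1},\qquad o_t=Cx_t+v_t.$$

We assume that $x_t$ satisfies Assumption 6 up to time $T+1$, and that $\|u_t\|,\|v_t\|\le\beta$. Rescaling the state lets us take $\|C\|\le1$. The learner sees only $\psi_t=(o_t,u_t)\in\mathbb R^m$ and predicts $o_{t+1}$.

For $\gamma\in(0,1)$, let $\mathcal F(K,\gamma)$ be the class of filters

$$\hat o_{t+1}=\sum_{k\ge0}F_k\psi_{t-k},\qquad\|F_k\|_F\le K\gamma^k.$$

A Luenberger observer with gain $G$ has $F_k=C(A-GC)^k[G\;B]$. It therefore belongs to such a class whenever $A-GC$ is strictly stable. This covers stable steady-state Kalman filters.

**Theorem 16.** Let $L=\lceil(2r+1)\log T/(1-\gamma)\rceil$. Run (3) on the features $(\psi_t,\dots,\psi_{t-L+1})$ and the labels $o_{t+1}$, with the hint (6). The regret against every filter in $\mathcal F(K,\gamma)$ is $O(\log^2T)$. The hidden constant is also polynomial in $m$, $K$ and $1/(1-\gamma)$.

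The theorem needs no observability or controllability condition, and the learner does not know $A$, $B$ or $C$.

### 5.2 Dynamic regret for drifting systems

Now let $x_{t+1}=A_tx_t+\xi_t$, where each $A_t$ is $(\kappa,r)$-marginally stable and $\|x_1\|,\|\xi_t\|\le\sigma$. Because the states are large, a tiny change in the matrix can change the prediction greatly. We therefore measure drift through predictions as well:

$$|M|_x:=\max\Big\{\|M\|_F,\ \max_{s\le T}\|Mx_s\|\Big\},\qquad P_T:=\sum_{t=2}^T|A_t-A_{t-1}|_x.$$

**Theorem 17.** Suppose $|A_t-A_{t-1}|_x\le1$ for all $t$. Let $h_t$ be the hint (6) for $o=x$, and let $W'=6(\sigma+2n)\kappa n^{r+1}$. Run FLH with learning rate $1/(8W'^2)$ over copies of (3) whose predictions are projected onto the ball of radius $W'$ around $h_t$. Then

$$\sum_{t=1}^T\Big(\|\hat x_{t+1}-x_{t+1}\|^2-\|A_tx_t-x_{t+1}\|^2\Big)=O\Big(\log T+T^{1/3}(P_T\log T)^{2/3}\Big).$$

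The algorithm does not need to know $P_T$.

The proof uses the partition by path variation of Baby, Hasson and Wang (2021). Within each bin we use an unbiased random comparator, a device recently used to reduce dynamic regret to switching regret (see the discussion in arXiv:2612.24094). The exponents are those obtained for bounded problems by Baby and Y.-X. Wang (2021).

## 6 A lower bound on every trajectory

We now show that Theorem 8 cannot be improved beyond its $\log\log T$ term, even by a learner that knows the whole trajectory in advance.

**Theorem 18.** Fix a trajectory satisfying Assumption 6, and fix $\sigma,R>0$. For every learner, possibly randomized, there are a parameter $\Theta_*$ and scalar labels satisfying Assumption 7 for which the expected regret against $\Theta_*$ is at least

$$\sigma^2\Gamma_T-O(\log\log T).$$

The lower bound of Baby, Hasson and Wang (2021) integrates over a Gaussian law for the labels. Under that law, each label is the ridge prediction plus a Gaussian innovation, and truncating the Gaussians costs a logarithmic factor. We use innovations of constant magnitude and random sign, in the spirit of the minimax analysis of Bartlett et al. (2015). It then remains to show that the labels stay close to a single linear function. Lemma 11(a) provides the small leverages needed for this.

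**Remark 19.** Theorems 8 and 18, together with Lemma 12, determine the minimax regret under Assumptions 6 and 7 for each $A$. It equals $\sigma^2\mu(A)\log T\pm O_A(\log\log T)$. For $A=0$ this is the classical $\sigma^2d\log T$. For a scalar integrator it is $3\sigma^2\log T$.

The following lemma holds for arbitrary features.

**Lemma 20.** Let $a,\nu>0$ and $\iota=2\log(2T(T+d))$. Fix $x_1,\dots,x_T\in\mathbb R^d$ with $x_t^\top V_{t-1}^{-1}x_t\le\eta$ for all $t$. For every learner there are $\theta\in\mathbb R^d$ and labels such that

$$\|\theta\|^2\le\nu^2d\iota/a,\qquad|y_t-\theta^\top x_t|\le\nu(1+\sqrt{\eta\iota})\quad\text{for all }t,$$

and the expected regret against $\theta$ is at least

$$\frac{\nu^2}{1+\eta}\log\det(V_T/a)-4\nu^2.$$

**Proof of Theorem 18.** Choose

$$N=\lceil4\iota\log^2T\rceil,\qquad a=\max\{1,\ NE_N^2,\ \sigma^2d\iota/R^2\},\qquad\nu=\frac{\sigma}{1+1/\log T}.$$

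By Lemma 11(a), we may apply Lemma 20 with $\eta=4/N$. Then $\sqrt{\eta\iota}\le1/\log T$, so the resulting labels satisfy Assumption 7 with $\Theta_*=\theta^\top$.

Since $a\ge1$, we have $\log\det(V_T/a)\ge\Gamma_T-d\log a$. Since $\eta\le1/\log T$, we also have

$$\sigma^2(1-3/\log T)\le\frac{\nu^2}{1+\eta}\le\sigma^2.$$

The expected regret is therefore at least

$$\sigma^2\Gamma_T-\frac{3\sigma^2\Gamma_T}{\log T}-\sigma^2d\log a-4\sigma^2.$$

Finally, $\Gamma_T/\log T=O(1)$ by (4), and $\log a=O(\log\log T)$. ∎

**Corollary 21.** The following hold for every learner.

(a) Let $d>r$. Some $(2,r)$-marginally stable system (1) without inputs, with $\|z_1\|\le\sigma$, forces

$$\mathbb E\,\mathrm{Reg}_T\ge\sigma^2\Big\lfloor\frac{d-1}r\Big\rfloor r(r+1)\log T-c\log\log T$$

for large $T$, where $c$ depends only on $d,r,\sigma$. The leading term is at least $\frac12\sigma^2d(r+1)\log T$.

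(b) Let $T\ge d\ge2$. Some $(1,r)$-marginally stable system without inputs, with $\|z_1\|\le\sigma$, forces $\mathbb E\,\mathrm{Reg}_T\ge\sigma^2d^{2r-2}$.

(c) In the setting of Section 5.1 with $\beta=1$ and fixed $\gamma$, the worst-case expected regret against $\mathcal F(1,\gamma)$ is $\Omega(\log^2T)$.

Part (b) shows that, over the class of Definition 1, the lower-order terms must contain a power of $d$ that grows linearly in $r$.

## 7 Conclusion

Bounded adversarial disturbances do not force polynomial regret in marginally stable systems. The minimax regret for state prediction is of order $\sigma^2dr\log T$. For regression on the states it is $\sigma^2\Gamma_T$ on every trajectory, up to a doubly logarithmic term.

Three questions remain. Our leading constants for state prediction do not match exactly. We have not optimized the power of $d^r$ in the lower-order terms. Finally, the $\log^2T$ lower bound concerns all decaying filters, and it does not rule out an efficient $O(\log T)$ algorithm against the smaller class of Luenberger observers.

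## Appendix A: Omitted Proofs

**Proof of Lemma 9.** Let $\delta=1/(8dN)$, $\rho=1/(1+2\delta)$ and $k=1/(2\delta^2)=32d^2N^2$. Define the degree-$k$ polynomial

$$\pi(\zeta)=(1-\zeta)\sum_{i=0}^{k-1}(\rho\zeta)^i=\frac1{1+\rho}\Big(1+\frac{\rho-\zeta}{1-\rho\zeta}\Big)\big(1-(\rho\zeta)^k\big).$$

For $|\zeta|\le1$ we have $|\rho-\zeta|\le|1-\rho\zeta|$. Also $2/(1+\rho)\le1+\delta$, and $\rho^k\le1/(1+2\delta k)\le\delta$. Hence $|\pi(\zeta)|\le(1+\delta)^2$ on the closed unit disc.

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$, with multiplicity. They lie in the closed unit disc. Put

$$Q(\zeta)=\prod_{j=1}^d\pi(\lambda_j\zeta)=\sum_{i=0}^{n_N}q_i\zeta^i.$$

The coefficients are real because the eigenvalues are closed under conjugation, and $q_0=1$. On the unit circle,

$$|Q|^2\le e^{4d\delta}=e^{1/(2N)}\le1+1/N.$$

Parseval's identity completes the proof of (a).

Each polynomial $\zeta^k\pi(\lambda_j/\zeta)$ is divisible by $\zeta-\lambda_j$. So $\zeta^{n_N}Q(1/\zeta)$ is a multiple of the characteristic polynomial of $A$. By the Cayley–Hamilton theorem, $\sum_iq_iA^{n_N-i}=0$.

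Write $w_s=x_s-Ax_{s-1}$. For $0\le i\le n_N$,

$$x_{t-i}=A^{n_N-i}x_{t-n_N}+\sum_{j=0}^{n_N-i-1}A^jw_{t-i-j}.$$

The last sum has norm at most $\beta\kappa n_N^r$. Multiply by $q_i$ and sum over $i$. The terms in $x_{t-n_N}$ cancel, and $\sum_i|q_i|\le1+\sqrt{n_N}\le2\sqrt{n_N}$. This proves (b). ∎

**Proof of Lemma 10.** Let $M=H-\Theta_*$ and $\Phi=\mathrm{tr}(MUM^\top)$. Initially $\Phi\le R^2$.

*The potential does not increase.* Consider a correction on an example $(x,y)$, and put $e=y-Hx$. Here $x\ne0$, since otherwise $\|e\|\le\sigma$. Primes denote values after the correction. We have $M'=M+\omega ex^\top U'^{-1}$ and $\omega\,x^\top U'^{-1}x=\epsilon/(1+\epsilon)$. Therefore

$$\Phi'-\Phi=\omega\Big(\|Mx\|^2+2\langle e,Mx\rangle+\frac{\epsilon}{1+\epsilon}\|e\|^2\Big)=\omega\Big(\|y-\Theta_*x\|^2-\frac{\|e\|^2}{1+\epsilon}\Big)\le0.$$

Thus $\Phi\le R^2$ throughout. Since $U\succeq I$, also $\|M\|_F\le R$ throughout.

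*The number of corrections.* At a correction,

$$\sigma\epsilon/3\le\tau-\sigma\le\|Mx\|\le R\sqrt{x^\top U^{-1}x},$$

so $\omega\le9R^2/(\sigma^2\epsilon)$. After $k$ corrections,

$$\det U=(1+\epsilon)^k\ge2^{k\epsilon},\qquad\mathrm{tr}\,U\le d+\frac{9kR^2X^2}{\sigma^2\epsilon}.$$

Put $u=k\epsilon/d$ and $b=9R^2X^2/(\sigma\epsilon)^2$. The AM–GM inequality gives

$$2^u\le1+ub\le(1+u)(1+b)\le2^{1+u/2}(1+b).$$

Hence $u\le3\log(2+2b)$, so $k\le N$. In particular, the loop always terminates.

*The error of the hint.* When $h_t$ is computed, the loop of round $t-1$ has ended. So $\|Mx_s\|\le\tau+\sigma\le3\sigma$ for $t-n\le s<t$. Take $q$ from Lemma 9 with its integer parameter equal to one. Then

$$\|Mx_t\|\le\|M(q*x)_t\|+\sum_{i=1}^n|q_i|\,\|Mx_{t-i}\|\le RE_1+3\sigma\sqrt n.$$

Finally, $\|h_t-y_t\|\le\|Mx_t\|+\sigma\le W$. ∎

**Proof of Lemma 11.** Take $q$ from Lemma 9. Write $x_t=e_t-g_t$, where $e_t=(q*x)_t$ and $g_t=\sum_{i\ge1}q_ix_{t-i}$. Then $\|e_t\|\le E_N$. By Cauchy–Schwarz, every vector $v$ satisfies

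$$\langle v,g_t\rangle^2\le\frac1N\sum_{s<t}\langle v,x_s\rangle^2\le\frac1Nv^\top V_{t-1}v.$$

Taking $v=V_{t-1}^{-1}g_t$ gives $g_t^\top V_{t-1}^{-1}g_t\le1/N$. Part (a) follows, since $V_{t-1}\succeq aI$. Since $V_t\succeq V_{t-1}$, we also get

$$\ell_t\le2/N+2e_t^\top V_t^{-1}e_t. \tag{7}$$

For (b), fix $t$ and $v$. The numbers $\langle v,e_s\rangle$ with $s\le t$ are the first $t$ terms of the convolution of $q$ with the finite sequence $(\langle v,x_s\rangle)_{s\le t}$. Lemma 9(a) and Parseval's identity give

$$\sum_{s\le t}\langle v,e_s\rangle^2\le2\sum_{s\le t}\langle v,x_s\rangle^2.$$

Consequently

$$V_t\succeq V_t':=I+\tfrac12\sum_{s\in\mathcal M,\,s\le t}e_se_s^\top.$$

Applying Proposition 3 to the vectors $e_t/\sqrt2$ with $t\in\mathcal M$ yields

$$\sum_{t\in\mathcal M}e_t^\top V_t^{-1}e_t\le2\log\det V_T'\le2d\log(1+NE_N^2).$$

Summing (7) over $\mathcal M$ completes the proof. ∎

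**Proof of Lemma 12.** Let the columns of $S$ form a complex Jordan basis of $A$. Consider a chain $v_1,\dots,v_b$ with $Av_j=\lambda v_j+v_{j-1}$ and $v_0=0$.

*Upper bound.* The coordinates of $x_t$ along this chain satisfy

$$a_j(t)=\lambda a_j(t-1)+a_{j+1}(t-1)+O_A(1),$$

with the middle term absent for $j=b$. By downward induction on $j$, they are $O_A(1)$ if $|\lambda|<1$ and $O_A(T^{b-j+1})$ if $|\lambda|=1$. The corresponding diagonal entries of $S^{-1}V_T(S^{-1})^*$ are $O_A(T)$ and $O_A(T^{2(b-j+1)+1})$, respectively. Hadamard's inequality gives the claim, because $\sum_{i=1}^b(2i+1)=b+b(b+1)$.

*Lower bound.* Let $L=\lfloor T/(2d)\rfloor$. We build at most $d$ complex trajectories of length $L$. Each starts and ends at zero and has disturbances of size $O_A(1)$.

For each basis vector $v$ in a block with $|\lambda|<1$, let $\chi_t=v$ for $1\le t<L$, and let $\chi_L=0$. Then $\sum_t\chi_t\chi_t^*=(L-1)vv^*$.

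For a block with $|\lambda|=1$, fix a nonzero smooth real function $\phi$ supported in $[1/3,2/3]$. Let $f(t)=L^b\phi(t/L)$, and let $\Delta$ be the forward difference. Set

$$a_j(t)=\lambda^{t+j}\Delta^{j-1}f(t)\quad(1\le j\le b+1),\qquad\chi_t=\sum_{j=1}^ba_j(t)v_j.$$

Then $a_j(t)-\lambda a_j(t-1)=a_{j+1}(t-1)$, and so

$$\chi_t-A\chi_{t-1}=a_{b+1}(t-1)v_b.$$

This is bounded, since $|a_{b+1}|\le\sup|\phi^{(b)}|$. For large $L$ we have $\chi_0=\chi_L=0$. By convergence of Riemann sums,

$$\sum_{t=1}^La_j(t)\overline{a_k(t)}=\lambda^{j-k}L^{(b-j+1)+(b-k+1)+1}\Big(\int\phi^{(j-1)}\phi^{(k-1)}+o(1)\Big).$$

The functions $\phi,\dots,\phi^{(b-1)}$ are linearly independent, because a nonzero compactly supported function solves no nontrivial homogeneous linear differential equation with constant coefficients. The determinant of this $b\times b$ matrix is therefore of order $L^{b+b(b+1)}$.

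Since $A$ is real, the real and imaginary parts of each $\chi$ are real trajectories with bounded disturbances. Concatenate all of them and pad with zeros up to time $T$. We have

$$\operatorname{Re}\chi\,(\operatorname{Re}\chi)^\top+\operatorname{Im}\chi\,(\operatorname{Im}\chi)^\top\succeq\tfrac12\chi\chi^*.$$

So the Gram matrix of the concatenation dominates $\frac12SGS^*$, where $G$ is block diagonal and $\det G$ is of order $L^{\mu(A)}$. Rescaling by a constant makes the disturbances at most $\beta$. ∎

**Proof of Lemma 15.** Let $\hat q=(1,-c_1,\dots,-c_n)$ and $g=\hat q*o$, so that $g_{t+1}=o_{t+1}-h_t$. The vector $(-q_1,\dots,-q_n)$ is feasible in (6). Hence $\|g_s\|\le E$ for $t-n<s\le t$. Convolutions commute, so

$$\|(q*g)_{t+1}\|=\|(\hat q*(q*o))_{t+1}\|\le(1+\sqrt n)E.$$

Finally, $g_{t+1}=(q*g)_{t+1}-\sum_{i=1}^nq_ig_{t+1-i}$. Its norm is at most $(1+2\sqrt n)E\le3\sqrt n\,E$. ∎

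**Proof of Theorem 16.** Pad the hidden state with zeros so that its dimension is $d$. Take $q$ from Lemma 9 with $N=1$. Then

$$\|(q*o)_s\|\le E_1+2\sqrt n\,\beta\le2E_1.$$

By Lemma 15, every hint has error at most $6\sqrt n\,E_1$.

All the vectors $\psi_t$ and $o_{t+1}$ have norm at most $Z=3\beta\kappa(T+1)^r$. The features have dimension $mL$ and squared norm at most $LZ^2$. Propositions 3 and 4 give

$$\mathrm{PReg}_T\le36\,nE_1^2\,mL\log(1+TZ^2)=O(\log^2T).$$

Take a filter in $\mathcal F(K,\gamma)$ and truncate it to $\Theta=[F_0\cdots F_{L-1}]$. Then $\|\Theta\|_F^2\le K^2/(1-\gamma)$. Put $K'=1+K/(1-\gamma)$. Both filters have errors of norm at most $K'Z$, and their predictions differ by at most $K'Z\gamma^L$. Their total losses thus differ by at most $2TK'^2Z^2\gamma^L$. This is $O(1)$, since $\gamma^L\le T^{-2r-1}$. ∎

**Proof of Theorem 17.** *The hints.* Fix a round $t$ and freeze the dynamics at $A_t$. For $t-2n+1<s\le t+1$, the bound on the drift gives

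$$\|x_s-A_tx_{s-1}\|\le\sigma+2n.$$

Apply Lemma 9 to $A_t$ with $N=1$ and $\beta=\sigma+2n$. Lemma 15 then gives $\|h_t-x_{t+1}\|\le W'$.

*Regret on intervals.* The ball around $h_t$ contains the label, so projecting onto it cannot increase the loss. On this ball, the loss is at most $4W'^2$ and is $1/(8W'^2)$-exp-concave.

The whole trajectory satisfies Assumption 6 with the matrix $A_1$ and $\beta=\sigma+T$. By (4), $\Gamma_T=O(\log T)$. The log-determinant of any interval is at most $\Gamma_T$. By Propositions 4 and 5, the regret on any interval against any $\Theta$ with $\|\Theta\|_F\le2W'$ is at most

$$\Lambda:=W'^2(4+\Gamma_T+8c_0\log T)=O(\log T).$$

Note that $\|A_t\|_F\le\sqrt d\,\kappa2^{r-1}\le W'$. This settles the case $P_T=0$.

*The bins.* Let $0<v\le W'$. Split the horizon greedily into bins whose internal variation is at most $v$. Each bin except the last, together with the increment that follows it, has variation greater than $v$. So there are at most $1+P_T/v$ bins.

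In a bin $[i,j]$, write $D_s=A_s-A_{s-1}$. Choose $J=s\in(i,j]$ with probability $|D_s|_x/v$, and choose $J=\infty$ with the remaining probability. Define

$$\tilde A_t=\begin{cases}A_i,&t<J,\\ A_i+vD_J/|D_J|_x,&t\ge J.\end{cases}$$

Then $\mathbb E\tilde A_t=A_t$, $\|\tilde A_t\|_F\le2W'$, and $\|(\tilde A_t-A_i)x_t\|\le v$. Hence

$$\mathbb E\|\tilde A_tx_t-x_{t+1}\|^2\le\|A_tx_t-x_{t+1}\|^2+v^2.$$

The sequence $\tilde A_t$ has at most two constant pieces in the bin. Summing over bins bounds the regret by

$$2\Lambda(1+P_T/v)+Tv^2.$$

Take $v=(\Lambda P_T/T)^{1/3}$. If this exceeds $W'$, use the trivial bound $4W'^2T\le4Tv^2$ instead. In both cases the regret is at most $2\Lambda+4T^{1/3}(\Lambda P_T)^{2/3}$. ∎

**Proof of Lemma 20.** Let $\varepsilon_1,\dots,\varepsilon_T$ be independent uniform signs. Write $\theta_t=\Theta_t^\top$, and generate the labels by

$$y_t=\theta_{t-1}^\top x_t+\nu\varepsilon_t.$$

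Take $\theta=\theta_T$. By Proposition 3, $\theta_t=\theta_{t-1}+\nu\varepsilon_tV_t^{-1}x_t$, and the total loss of $\theta$ is at most $\nu^2\sum_t(1-\ell_t)$.

*The labels are admissible.* The Sherman–Morrison formula gives

$$V_s^{-1}x_sx_s^\top V_s^{-1}=(1-\ell_s)(V_{s-1}^{-1}-V_s^{-1})\preceq V_{s-1}^{-1}-V_s^{-1}.$$

So for any fixed $v$, the quantity $\langle v,\theta-\theta_{t-1}\rangle$ is a Rademacher sum with variance at most $\nu^2v^\top V_{t-1}^{-1}v$.

Apply Hoeffding's inequality with $v=x_t$ for each $t$. Apply it also with $t=1$ and $v$ equal to each coordinate vector. With probability at least $1-2(T+d)e^{-\iota/2}=1-1/T$,

$$|\langle x_t,\theta-\theta_{t-1}\rangle|\le\nu\sqrt{\eta\iota}\ \text{ for all }t,\qquad\|\theta\|_\infty\le\nu\sqrt{\iota/a}.$$

Call this event $\mathcal E$. Both constraints of the lemma hold on $\mathcal E$.

*The loss of the learner.* Clip each prediction to within $\nu$ of $\theta_{t-1}^\top x_t$. This does not increase its loss. The clipped loss is at most $4\nu^2$, and its conditional mean is at least $\nu^2$. Therefore

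$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t(\hat y_t-y_t)^2\Big]\ge T\nu^2-4\nu^2.$$

Some sign sequence in $\mathcal E$ thus forces expected loss at least $T\nu^2-4\nu^2$. For that sequence, the expected regret against $\theta$ is at least $\nu^2\sum_t\ell_t-4\nu^2$.

Finally, put $\eta_t=x_t^\top V_{t-1}^{-1}x_t\le\eta$. Then

$$\ell_t=\frac{\eta_t}{1+\eta_t}\ge\frac{\log(1+\eta_t)}{1+\eta},\qquad\sum_t\log(1+\eta_t)=\log\det(V_T/a).$$

This proves the lemma. ∎

**Proof of Corollary 21.** (a) Let $k=\lfloor(d-1)/r\rfloor$. Let $A_0$ consist of $k$ Jordan blocks of size $r$ with eigenvalue one. Then

$$\|A_0^j\|\le\sum_{i<r}\binom ji\le(j+1)^{r-1}.$$

Take the trajectory of Lemma 12 for $A_0$ with $\beta=\sigma$, and divide it by $\sqrt T$. Call the result $x_t$, and set $x_{T+1}=A_0x_T$. Its disturbances have norm at most $\sigma/\sqrt T$, and

$$\Gamma_T\ge(\mu(A_0)-kr)\log T-O_{A_0}(1)=kr(r+1)\log T-O_{A_0}(1).$$

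For labels $y_t$ and a vector $\theta$, consider the system

$$z_t=\begin{pmatrix}x_t\\y_{t-1}\end{pmatrix},\qquad A=\begin{pmatrix}A_0&0\\\theta^\top&0\end{pmatrix},$$

padded with zeros to dimension $d$. A predictor of $z_{t+1}$ yields a predictor of $y_t$. Apply Theorem 18 to that predictor, with $R=1$ and noise level $\sigma\sqrt{1-1/T}$.

The resulting $A$ is $(2,r)$-marginally stable, and $\|\xi_t\|^2\le\sigma^2/T+\sigma^2(1-1/T)=\sigma^2$. On the first $kr$ coordinates, the comparator in (2) has total loss at most $\sigma^2$. So $\mathrm{Reg}_T$ is at least the regret on the labels minus $\sigma^2$. This gives the stated bound. The last claim follows from $kr\ge\max\{r,d-r\}\ge d/2$.

(b) Let $e_1,\dots,e_d$ be the standard basis. Define $Ae_i=((i+1)/i)^{r-1}e_{i+1}$ for $i<d$, and $Ae_d=0$. Multiply the last nonzero entry by a uniform random sign. For either sign, $\|A^j\|\le(j+1)^{r-1}$.

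Start at $z_1=\sigma e_1$ and use no disturbances. The comparator has zero loss. We have $z_d=\pm\sigma d^{r-1}e_d$, with a sign that is independent of all earlier states. Predicting $z_d$ therefore costs at least $\sigma^2d^{2r-2}$ in expectation.

(c) Take $A=B=C=0$, so that the outputs may be any scalars in $[-1,1]$. Let $L=\lfloor\log T/(4\log(1/\gamma))\rfloor$, and take $T$ large enough that $L\ge1$. Let $u_t=1$ when $t\equiv1\pmod L$, and let $u_t=0$ otherwise.

The features $x_t=(\gamma^ku_{t-k})_{0\le k<L}$ have exactly one nonzero entry and norm at most one. Apply Lemma 20 in dimension $L$, with $a=L\iota$, $\eta=1/a$ and $\nu=1/3$. It gives $\|\theta\|\le1/3$ and $|y_t|\le1$.

Set $o_1=0$ and $o_{t+1}=y_t$. The predictor $\theta^\top x_t$ is a filter in $\mathcal F(1,\gamma)$. Since $\gamma^{2k}\ge T^{-1/2}$ for $k<L$, the expected regret against it is at least

$$\frac1{18}\sum_{k<L}\log\Big(1+\frac{\gamma^{2k}\lfloor T/L\rfloor}{L\iota}\Big)-1=\Omega(\log^2T).\qquad∎$$
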